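\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[ruled,noline,noend,linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\forkjoin}{fork{\text -}join}
\newcommand{\yi}{\gamma^{in}}
\newcommand{\yo}{\gamma^{out}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\Cmax}{C_{max}}
\newcommand{\Lmax}{L_{max}}

\title{Scheduling Equal Tasks on a Fixed Number of Related Processors in Polynomial Time: Fork-Join Graphs, Release Times and Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equal Tasks on a Fixed Number of Related Processors}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Tasks of equal cost with release times and deadlines can be scheduled on identical processors in polynomial time. For processors of different speeds, we know of no such proof even for two processors. The same obstacle arises when a fork-join task graph with equal branch tasks is scheduled on three or more related processors.
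We solve both problems exactly in $n^{\mO(m)}$ time, for $n$ tasks and $m$ processors of arbitrary speeds. For fork-join graphs the contention-free links may be heterogeneous too, as long as the time of a transfer on each link is non-decreasing in its size. For independent equal tasks with release times, we minimise maximum lateness, the weighted number of late tasks, total weighted completion time and total tardiness within the same bound. For schedule length and maximum lateness, the exponent is optimal up to a constant factor under the Exponential Time Hypothesis. For these two objectives and any number of processors of $\kappa$ types, we also find a schedule within $\epsilon$ times the longest execution time of an equal task from the optimum, in $n^{\mO(\kappa/\epsilon)}$ time.
\end{abstract}

\section{Introduction}

In a fork-join computation, a source task sends data to independent branch tasks, and a sink task collects their results. Often the branch tasks do the same amount of work and differ only in how much data they receive and return. The incoming data of a task then acts as a release time and its outgoing data as a deadline. A scheduler must decide which tasks can afford a slow processor and which can afford a distant one.

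Wang and Sinnen \cite{WS} studied this problem on processors of different speeds. For branch tasks of equal cost $p$, they give exact algorithms for two processors and for an unlimited supply of processors. For other systems they give a schedule within $p/s_{min}$ of the optimum, where $s_{min}$ is the lowest speed. The difficulty begins when two processors of different speeds both have to respect release times and deadlines. This can happen in a fork-join schedule on three processors, and it is the classical problem $Q2|r_j,p_j=p|\Lmax$. On identical processors, equal tasks finish in the order in which they start, and the known exact algorithms rely on this. With different speeds, one long execution may enclose any number of short ones.

This paper removes that obstacle for every fixed number $m$ of processors. For $n$ tasks of equal cost and arbitrary speeds, we prove the following.
\begin{itemize}
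\item $Qm|r_j,p_j=p|\Lmax$ and $Qm|r_j,p_j=p|\sum w_jU_j$ can be solved in $n^{\mO(m)}$ time. Release times and deadlines may even depend on the processor, if all processors rank the release times in the same order and the deadlines in the same order (Theorem~\ref{thm:windows}).
\item $Qm|\forkjoin,c_{ij},p_j=p|\Cmax$ can be solved in $n^{\mO(m)}$ time. Each pair of processors may have its own contention-free link, with any transfer time that is non-decreasing in the amount of data (Theorem~\ref{thm:forkjoin}).
\item $Qm|r_j,p_j=p|\sum w_jC_j$ and $Qm|r_j,p_j=p|\sum T_j$ can be solved in $n^{\mO(m)}$ time (Theorem~\ref{thm:sum}).
\item For any number of processors of $\kappa$ types, such as a CPU--accelerator system, the fork-join schedule length and the maximum lateness can be minimised up to an additive error of $\epsilon p/s_{min}$ in $n^{\mO(\kappa/\epsilon)}$ time (Theorem~\ref{thm:additive}).
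\end{itemize}

The main idea is to stop ordering a schedule by start or finish time. We show that some optimal schedule can be written as a list that respects the order on each processor and has an additional property: for every task, the set of more urgent tasks listed before it is described by $\mO(m)$ numbers. A dynamic program can search all such lists.

Section~\ref{sec:problem} defines the problems and tabulates the results, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:lists} develops the lists and the dynamic program. Section~\ref{sec:fixed} gives the exact algorithms and a matching lower bound, and Section~\ref{sec:types} treats systems with many processors of few types.

\section{Problem Definition} \label{sec:problem}

We write $[k]=\{1,\dots,k\}$ and assume $n\ge2$. Input numbers and start times are rational, and execution is non-preemptive. Running times omit a factor that is a fixed polynomial in the input length.

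\subsection{Task Graph}
A fork-join graph has a source, a sink and branch tasks $1,\dots,n$. The source and the sink have arbitrary processing costs $p_{src},p_{sink}\ge 0$, and every branch task has cost $p>0$. Branch task $j$ receives data of size $\yi_j$ from the source and sends data of size $\yo_j$ to the sink.

\subsection{System Model}
There are $m$ processors. Processor $i$ has speed $s_i>0$ and executes a branch task in time $p_i=p/s_i$. Sending data of size $\gamma$ from processor $i$ to processor $h$ takes time $c_{ih}(\gamma)\ge0$. Each function $c_{ih}$ is non-decreasing, $c_{ii}=0$, and the values needed are part of the input. Transfers do not compete with each other or with computation.

The model of \cite{WS} is the case $c_{ih}(\gamma)=\gamma$ for $i\ne h$. Its variant with grouped processors sets $c_{ih}=0$ inside each group. Links with individual latencies and bandwidths are another special case.

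A system has \emph{$\kappa$ types} if its processors fall into $\kappa$ classes such that $s_i$ depends only on the class of $i$, and $c_{ih}$ for $i\neq h$ depends only on the classes of $i$ and $h$. In the model of \cite{WS}, one can take $\kappa$ to be the number of distinct speeds.

\subsection{Schedule}
A schedule gives each task a processor and a non-negative start time. Tasks on the same processor must not overlap, and a task may start only when all its incoming data has arrived. We write $\sigma_j$ and $C_j$ for the start and completion time of task $j$, which is \emph{running} during $[\sigma_j,C_j)$. The schedule length $\Cmax$ is the completion time of the sink.

\subsection{Scheduling with Release Times and Deadlines} \label{sec:windows}
We also consider $n$ independent tasks on processors divided into types $g\in[\kappa]$. Type $g$ consists of $m_g$ processors, each of which executes any task in time $p_g>0$. We may always make every processor its own type, so that $\kappa=m$. On type $g$, task $j$ cannot start before its release time $r_{gj}$. There are two versions of the problem.
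\begin{itemize}
\item In the \emph{window problem}, task $j$ has a deadline $d_{gj}$ on each type $g$ and a weight $w_j\ge0$. Each task is either rejected, or executed within $[r_{gj},d_{gj}]$ on some type $g$. We minimise the total weight of rejected tasks.
\item In the \emph{tail problem}, task $j$ has a tail $q_{gj}$ on each type $g$. All tasks are executed, and we minimise $\max_j (C_j+q_{g(j)j})$, where $g(j)$ is the type that executes $j$.
\end{itemize}

An instance is \emph{consistent} if one ordering of the tasks sorts the release times on every type, and a second ordering sorts the deadlines (or tails) on every type. The two orderings need not be related. Instances whose dates do not depend on the type are consistent. Hence $Q|r_j,p_j=p|\sum w_jU_j$ is a consistent window problem, and $Q|r_j,p_j=p|\Lmax$ is a consistent tail problem with $q_j=-d_j$.

\subsection{Source and Sink Allocation for Fork-Join Task Graphs}

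\begin{proposition} \label{prop:alloc}
Once the processors of the source and the sink are chosen, minimising the length of a fork-join schedule is a consistent tail problem on the same processors. If the system has $\kappa$ types, this problem has at most $\kappa+2$ types.
\end{proposition}
\begin{proof}
Let the source be on processor $a$ and the sink on processor $b$. Start the source at time $0$ and the sink as early as possible. Neither can overlap a branch task, because of the precedence constraints. On processor $i$, branch task $j$ has release time and tail
\[
r_{ij}=p_{src}/s_a+c_{ai}(\yi_j),\qquad q_{ij}=c_{ib}(\yo_j)+p_{sink}/s_b ,
\]
and the schedule length is the objective of the tail problem. Ordering by $\yi_j$ sorts all release times, and ordering by $\yo_j$ sorts all tails. For $i\notin\{a,b\}$ these values depend only on the type of $i$, so it suffices to give $a$ and $b$ types of their own. \qed
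\end{proof}

There are $m^2$ choices of $a$ and $b$, and we try them all. Table~\ref{tab:summary} lists the results in the notation of \cite{Graham}.

\begin{table}[ht]
\centering
\caption{Summary of Results} \label{tab:summary}
\medskip
\begin{tabular}{|l|l|r|}
Problem & Result & Section\\ \hline\hline
$Qm|r_j,p_j=p|\Lmax$ & & \\
$Qm|r_j,p_j=p|\sum w_jU_j$ & exact, $n^{\mO(m)}$ & \ref{sec:deadlines}\\ \hline
$Qm|\forkjoin,c_{ij},p_j=p|\Cmax$ & exact, $n^{\mO(m)}$ & \ref{sec:forkjoin}\\ \hline
$Qm|r_j,p_j=p|\sum w_jC_j$ & & \\
$Qm|r_j,p_j=p|\sum T_j$ & exact, $n^{\mO(m)}$ & \ref{sec:sum}\\ \hline
$Q|\forkjoin,c_{ij},p_j=p|\Cmax$ & no exponent $o(m)$ under ETH; & \ref{sec:lower}\\
$Q|r_j,p_j=p|\Lmax$ & $\kappa$ types: $OPT+\epsilon p/s_{min}$ in $n^{\mO(\kappa/\epsilon)}$ & \ref{sec:types}\\ \hline
\end{tabular}
\end{table}

\section{Related work} \label{sec:related}

For equal tasks on identical processors, Simons \cite{Simons} showed that release times and deadlines can be met in polynomial time whenever this is possible, and Simons and Warmuth \cite{SimonsWarmuth} gave a faster algorithm. For a fixed number of identical processors, Baptiste \cite{Baptiste} minimised total weighted completion time and total tardiness, and Baptiste, Brucker, Knust and Timkovsky \cite{TenNotes} minimised the weighted number of late tasks. These two dynamic programs are the closest predecessors of ours. We take from them the idea of splitting a schedule at its least urgent task, as well as the exchange condition on costs in Section~\ref{sec:sum}. They divide the other tasks by a single release time, which fails when executions can be nested. Heeger and Molter \cite{HeegerMolter} proved that $P|r_j,p_j=p|\sum U_j$ is NP-hard, and W[2]-hard in $m$.

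For equal tasks with release times on related processors, Dessouky, Lageweg, Lenstra and van de Velde \cite{Dessouky} minimised the makespan, and also the unweighted total completion time for fixed $m$. The area is surveyed in \cite{KW}. We know of no earlier proof that any of the four independent-task problems in Table~\ref{tab:summary} is polynomial for $m=2$.

The summary table of \cite{WS} does list $Q2|r_j,p_j=p|\Lmax$ as polynomial. The argument there concerns fork-join graphs on two processors. One processor then hosts the source and has no task-dependent release times, so the argument does not cover two processors that both have windows. Theorem~\ref{thm:windows} proves that entry. For fork-join graphs with arbitrary costs, approximation schemes are given in \cite{JSW,WS}.

Our two assumptions on the tasks cannot simply be dropped. With two task lengths, meeting release times and deadlines is NP-complete on one processor \cite{Elffers}. Without consistency, maximising the number of executed tasks is NP-hard on two processors, even for unit tasks that fill their windows \cite{Bohmova}.

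\section{Dynamic Programming over Task Lists} \label{sec:lists}

In this section each type $g$ has a finite set $\Theta_g$ of \emph{permitted} start times, and $N=\sum_g|\Theta_g|$. A \emph{slot} is a pair $(g,t)$ with $t\in\Theta_g$. Executing task $j$ in this slot has a cost $cost(j,g,t)$, and rejecting it has a cost $w_j$. Costs may be $+\infty$, which is how we express release times, deadlines and compulsory tasks.

\subsection{Lists and States}

A \emph{list} is an ordering of the tasks in which each task is either marked as rejected or given a slot. Its cost is the sum of the costs of its tasks. It is \emph{valid} if, for every type $g$,
\begin{enumerate}
\item the start times of type $g$ are non-decreasing along the list, and
\item at most $m_g$ tasks are running on type $g$ at any time.
\end{enumerate}
Intervals that overlap at most $m_g$ times can be distributed over $m_g$ processors, so a valid list gives a schedule. No condition relates the start times of different types.

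Validity can be checked from left to right with little memory. A \emph{state of type $g$} is a multiset of at most $\min(m_g,n)$ elements of $\Theta_g$, any two of which differ by less than $p_g$. It records the start times of the tasks running at the latest start time seen so far. A \emph{state} consists of one such multiset for each type, and $u_0$ is the state in which all of them are empty. Let $Z$ be the number of states.

A \emph{step} with slot $(g,t)$ changes only the multiset of type $g$. It deletes the elements that are at most $t-p_g$ and adds $t$. The step is allowed if no old element exceeds $t$ and the result is again a state. A list is valid exactly when its slots, in order, form a sequence of allowed steps from $u_0$.

\subsection{The Dynamic Program}

For a task $k$ that is executed in a given list, let
\[
P_k=\{\,j<k : j \text{ stands before } k \text{ in the list}\,\}.
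\]
This set includes rejected tasks. For a family $\mF$ of subsets of $[n]$, call the list \emph{$\mF$-simple} if $P_k\in\mF$ for every executed task $k$.

\begin{lemma} \label{lem:dp}
Suppose that some valid $\mF$-simple list has finite cost $W$. Given $\mF$, a valid list of cost at most $W$ can be found in time polynomial in $n$, $N$, $Z$ and $|\mF|$.
\end{lemma}
\begin{proof}
Let
\[
\mX=\bigl\{(F'\setminus F)\cap[k] \;:\; F,F'\in\mF\cup\{\emptyset,[n]\},\ 0\le k\le n\bigr\}.
\]
This family has at most $(n+1)(|\mF|+2)^2$ members, and it is closed under deleting the largest element of a set. We compute $V(X,u,v)$ for $X\in\mX$ and states $u,v$, in order of increasing $|X|$. Put $V(\emptyset,u,v)=0$ if $u=v$, and $+\infty$ otherwise. For $X\ne\emptyset$, let $k=\max X$ and $X'=X\setminus\{k\}$. Then $V(X,u,v)$ is the minimum of
\begin{equation} \label{eq:reject}
w_k+V(X',u,v)
\end{equation}
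and of all values
\begin{equation} \label{eq:split}
V(X'\cap F,u,z)+cost(k,g,t)+V(X'\setminus F,z',v).
\end{equation}
In \eqref{eq:split}, $F$ ranges over the members of $\mF$ for which both $X'\cap F$ and $X'\setminus F$ are in $\mX$, and $z\to z'$ ranges over the allowed steps, with $(g,t)$ the slot of the step. The table can be filled within the stated time.

By induction, every finite value $V(X,u,v)$ is the cost of a list of the tasks in $X$ whose slots lead from $u$ to $v$ by allowed steps. We return the list for $\min_v V([n],u_0,v)$, which is valid.

To bound its cost, fix a valid $\mF$-simple list of cost $W$. Add a marker at its beginning with $P=\emptyset$, and a marker at its end with $P=[n]$. Call $(a,b,k)$ a \emph{piece} if
\begin{itemize}
\item $a$ stands before $b$, and each of them is a marker or an executed task with index greater than $k$, and
\item no executed task with index greater than $k$ stands between them.
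\end{itemize}
The tasks of $[k]$ between $a$ and $b$ form the set $X=(P_b\setminus P_a)\cap[k]\in\mX$. Let $u$ be the state just after $a$ and $v$ the state just before $b$. We show by induction on $k$ that $V(X,u,v)$ is at most the cost of the tasks of $X$ in the fixed list.

If $k=0$, no executed task stands between $a$ and $b$, so $u=v$ and $X=\emptyset$. Let $k\ge1$. If $k\notin X$, then $(a,b,k-1)$ is a piece with the same $X,u,v$. If $k\in X$ is rejected, use \eqref{eq:reject} and the piece $(a,b,k-1)$. If $k\in X$ is executed, use \eqref{eq:split} with $F=P_k$ and the step made by $k$. The two sets in \eqref{eq:split} then belong to the pieces $(a,k,k-1)$ and $(k,b,k-1)$. This completes the induction, and the piece formed by the two markers and $k=n$ gives the lemma. \qed
\end{proof}

\subsection{Every Schedule Has a Simple List} \label{sec:order}

Consider a consistent window problem. Number the tasks so that $d_{g1}\le\dots\le d_{gn}$ for every type $g$. Let $\rho(j)\in[n]$ be the position of $j$ in an ordering that sorts the release times on every type.

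An \emph{$\ell$-step set} is obtained by cutting $[n]$ into at most $\ell$ intervals of consecutive indices, choosing a threshold in $\{0,\dots,n\}$ for each interval, and keeping the tasks $j$ for which $\rho(j)$ is at most the threshold of their interval. There are at most $(n+1)^{2\ell}$ such sets.

\begin{lemma} \label{lem:order}
Take a schedule for a consistent window problem with $\kappa$ types that uses permitted start times. There is a valid list with the same rejected tasks and the same multiset of slots, in which every executed task $k$ lies within its window and $P_k$ is a $(\kappa+2)$-step set.
\end{lemma}
\begin{proof}
Let $A$ be the set of executed tasks. We treat the $|A|$ slots of the schedule as distinct objects, even if some are equal. For a slot $\lambda=(g,t)$ define
\[
x(\lambda)=|\{j: r_{gj}\le t\}|,\qquad y(\lambda)=1+|\{j: d_{gj}<t+p_g\}|.
\]
By consistency, $\lambda$ lies within the window of task $j$ if and only if
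\begin{equation} \label{eq:fit}
\rho(j)\le x(\lambda)\quad\text{and}\quad y(\lambda)\le j .
\end{equation}
In that case we say that $j$ \emph{fits} $\lambda$. Each slot of the schedule fits some task, so it has $y\le n$. Within one type, both $x$ and $y$ are non-decreasing in the start time.

Algorithm~\ref{alg:list} reassigns the slots and builds the list. It maintains a sequence of slots and rejected tasks. A slot is \emph{open} from its insertion until it receives a task, and keeps its position afterwards. The rule for assigning tasks is the familiar greedy one for such dominance matchings (compare \cite{Glover,SotoTelha}). The point of the construction is where the new slots are inserted.

\begin{algorithm}[ht]
start with the empty sequence\;
\For{$j=1,\dots,n$}{
  \For{each slot $\lambda$ with $y(\lambda)=j$, by non-decreasing start time}{
    let $\pi$ be the first open slot with $x(\pi)>x(\lambda)$\;
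    insert $\lambda$ immediately before $\pi$, or at the end if there is no such $\pi$\;
  }
  let $\tau$ be the first open slot with $x(\tau)\ge\rho(j)$\;
  \lIf{$j\in A$}{assign $j$ to $\tau$}
  \lElse{insert $j$ as rejected immediately before $\tau$, or at the end if there is no such $\tau$}
}
\caption{Turning a schedule into a simple list}
\label{alg:list}
\end{algorithm}

If $\pi$ exists when $\lambda$ is inserted, we call it the \emph{parent} of $\lambda$. The \emph{depth} of $\lambda$ is $1$ if it has no parent, and otherwise one more than the depth of its parent.

\smallskip\noindent\emph{Order of the slots.}
The following invariant holds throughout.
\begin{equation} \label{eq:inv}
\text{If $\lambda$ is open and slot $\lambda'$ stands after it, then } x(\lambda')\ge x(\lambda).
\end{equation}
Only the insertion of a slot $\lambda$ could break it. The open slots before $\lambda$ have $x\le x(\lambda)$ by the choice of $\pi$. The slots after $\lambda$, if any, are $\pi$ and the slots after $\pi$. By the invariant for $\pi$, they all have $x\ge x(\pi)>x(\lambda)$. So \eqref{eq:inv} is preserved.

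Slots of one type are inserted by non-decreasing start time, and hence by non-decreasing $x$. We have just seen that all slots after a newly inserted one have strictly larger $x$. A new slot therefore stands after all earlier slots of its type, and the start times of each type are non-decreasing along the sequence.

An ancestor of $\lambda$ was inserted before $\lambda$ and has strictly larger $x$, so it has a different type. Thus the types along a chain of parents are all distinct, and every slot has depth at most $\kappa$.

\smallskip\noindent\emph{Every task of $A$ receives a slot.}
We maintain a bijection $\mu$ from the unassigned tasks of $A$ to the unassigned slots, such that every task fits its image. Initially $\mu$ is given by the schedule. When $j\in A$ is to be assigned, \eqref{eq:fit} shows that $\mu(j)$ is open and $x(\mu(j))\ge\rho(j)$. So $\tau$ exists, $j$ fits $\tau$, and $x(\tau)\le x(\mu(j))$ by \eqref{eq:inv}. If $\tau=\mu(k)$ for some $k>j$, then
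\[
\rho(k)\le x(\tau)\le x(\mu(j))\quad\text{and}\quad y(\mu(j))\le j<k .
\]
Hence $k$ fits $\mu(j)$, and we can exchange the images of $j$ and $k$. This maintains $\mu$. At the end every slot holds a task that fits it. The slots are those of the original schedule, so the result is a valid list.

\smallskip\noindent\emph{The sets $P_k$.}
Let $\lambda$ be a slot that is open both before and after task $j$ is placed. We claim that
\begin{equation} \label{eq:side}
j \text{ is placed before } \lambda \iff \rho(j)\le x(\lambda).
\end{equation}
If $\rho(j)\le x(\lambda)$, then $\tau$ exists and is $\lambda$ or stands before it. Task $j$ is put into $\tau\ne\lambda$ or immediately before $\tau$, so it stands before $\lambda$. If $\rho(j)>x(\lambda)$, then either $j$ goes to the end, or $x(\tau)>x(\lambda)$. In the second case $\tau$ stands after $\lambda$ by \eqref{eq:inv}, and so does $j$. This proves \eqref{eq:side}.

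We now show the following by induction on the depth $\delta$ of $\lambda$. Whenever $\lambda$ is open and the tasks placed so far are $1,\dots,j$, those standing before $\lambda$ are described by cutting $[j]$ into at most $\delta+1$ intervals, each with a threshold on $\rho$.

Suppose $\lambda$ is inserted in round $h$. If it has no parent, all of $[h-1]$ stands before it, which is one interval with threshold $n$. Otherwise it has the same tasks before it as its parent, which is open and has depth $\delta-1$. In both cases at most $\delta$ intervals describe the tasks of $[h-1]$ before $\lambda$. By \eqref{eq:side}, the tasks $h,\dots,j$ need only one more interval, with threshold $x(\lambda)$. This completes the induction.

When task $k$ is assigned to $\lambda$, the tasks before $\lambda$ are exactly $P_k$, because later insertions do not change the relative order of the entries. So $P_k$ is described by at most $\kappa+1$ intervals of $[k-1]$, together with the interval $\{k,\dots,n\}$ with threshold $0$. \qed
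\end{proof}

\begin{proposition} \label{prop:permitted}
For a consistent window problem or tail problem with $\kappa$ types, a best schedule among those using permitted start times can be found in time polynomial in $n^{\kappa}$, $N$ and $Z$.
\end{proposition}
\begin{proof}
For the window problem, let $cost(j,g,t)$ be $0$ if the slot lies within the window of $j$, and $+\infty$ otherwise. Let $\mF$ be the family of $(\kappa+2)$-step sets. By Lemma~\ref{lem:order}, applied to a best schedule, some valid $\mF$-simple list has the optimal cost. Lemma~\ref{lem:dp} finds a valid list that is as good.

For the tail problem, the best value is one of the at most $nN$ numbers $t+p_g+q_{gj}$ with $t\in\Theta_g$. A value of at most $T$ is attainable exactly when no task needs to be rejected in the window problem with $d_{gj}=T-q_{gj}$ and unit weights. That problem is consistent, and we solve it for each candidate $T$. \qed
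\end{proof}

\section{Fixed Number of Processors} \label{sec:fixed}

In this section every processor is its own type. Moving all tasks as early as possible, while keeping the order on each processor, worsens none of our objectives. Afterwards each task starts at its release time or when its predecessor on the processor finishes. So some optimal schedule uses only the start times
\begin{equation} \label{eq:starts}
\Theta_i=\{\,r_{ij}+\ell p_i : j\in[n],\ 0\le\ell<n\,\}.
\end{equation}
A state holds at most one start time for each processor. Hence $N\le mn^2$ and $Z\le(n^2+1)^m$.

\subsection{Release Times and Deadlines $Qm|r_j,p_j=p|\Lmax$, $\sum w_jU_j$} \label{sec:deadlines}

\begin{theorem} \label{thm:windows}
Consistent window problems and consistent tail problems on $m$ processors can be solved exactly in $n^{\mO(m)}$ time. In particular, $Qm|r_j,p_j=p|\Lmax$ and $Qm|r_j,p_j=p|\sum w_jU_j$ are polynomial for every fixed $m$.
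\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:permitted} with $\kappa=m$ and the start times \eqref{eq:starts}. For $\sum w_jU_j$, the rejected tasks are executed after all others. \qed
\end{proof}

\subsection{Fork-Join Graphs $Qm|\forkjoin,c_{ij},p_j=p|\Cmax$} \label{sec:forkjoin}

\begin{theorem} \label{thm:forkjoin}
A shortest schedule of a fork-join graph with $n$ branch tasks of equal cost can be found in $n^{\mO(m)}$ time on $m$ processors with arbitrary speeds and arbitrary non-decreasing, contention-free communication times $c_{ih}$.
\end{theorem}
\begin{proof}
For each of the $m^2$ allocations of the source and the sink, solve the tail problem of Proposition~\ref{prop:alloc} by Theorem~\ref{thm:windows}. Keep the best schedule. \qed
\end{proof}

The theorem includes the grouped processors of \cite{WS}. The processors that host the source and the sink need no special treatment, because zero communication times preserve consistency.

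\subsection{Sum Objectives $Qm|r_j,p_j=p|\sum w_jC_j$, $\sum T_j$} \label{sec:sum}

Now let the release times $r_j$ be the same on all processors, and let no task be rejected. Task $j$ incurs the cost $f_j(C_j)$. We call the functions $f_j$ \emph{ordered} if they are non-decreasing and
\begin{equation} \label{eq:ordered}
f_j(a)+f_k(b)\le f_j(b)+f_k(a)\qquad\text{for all } j<k \text{ and } a\le b .
\end{equation}
The value $+\infty$ is allowed, and the functions must be computable in polynomial time. Condition \eqref{eq:ordered} holds for $w_jC_j$ when the tasks are numbered by non-increasing weight. It holds for the tardiness $\max(0,C_j-d_j)$ when they are numbered by non-decreasing due date. With the latter numbering it also holds for total completion time subject to hard deadlines.

The reassignment in Lemma~\ref{lem:order} may increase such costs, so we need a second way to obtain a simple list. As before, $\rho$ ranks the tasks by release time. Let $\mF$ be the family of sets that differ from an $(m+1)$-step set in at most $m$ tasks. It has at most $(n+1)^{3m+2}$ members.

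\begin{lemma} \label{lem:sum}
For ordered costs with a finite optimum, some optimal schedule with start times in \eqref{eq:starts} can be written as a valid $\mF$-simple list.
\end{lemma}
\begin{proof}
Among the optimal schedules with these start times, choose one for which $(\sigma_1,\dots,\sigma_n)$ is lexicographically smallest. Say that $j$ is \emph{inside} $k$ if $\sigma_k<\sigma_j$ and $C_j<C_k$. Then
\begin{equation} \label{eq:inside}
j<k \ \text{ and }\ r_j\le\sigma_k<\sigma_j \quad\Longrightarrow\quad j \text{ is inside } k .
\end{equation}
Otherwise $C_k\le C_j$, and we can exchange the slots of $j$ and $k$. Both release times are respected and the cost does not grow, by \eqref{eq:ordered}. The vector of start times becomes lexicographically smaller, which is a contradiction.

Fix a task $k$. Put $k_1=k$, and let $k_{h+1}$ be the task of largest index inside $k_h$, as long as there is one. This ends at a task $k_\ell$ with nothing inside it. The start times $\sigma_{k_h}$ increase with $h$, and all these tasks are running at time
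\[
z_k:=\sigma_{k_\ell}.
\]
Thus $\ell\le m$ and $\sigma_k\le z_k<C_k$. Define
\[
G_k=\{\,j<k : j\le k_h \text{ and } r_j\le\sigma_{k_h} \text{ for some } h\in[\ell]\,\}.
\]
On $[k-1]$, the bound on $r_j$ in this definition changes only after the indices $k_2,\dots,k_\ell$. So $G_k$ is an $(m+1)$-step set. We claim that for all $j<k$,
\begin{equation} \label{eq:sandwich}
C_j\le z_k \quad\Longrightarrow\quad j\in G_k \quad\Longrightarrow\quad \sigma_j\le z_k .
\end{equation}

For the first implication, let $C_j\le z_k$. Then $\sigma_j<\sigma_{k_\ell}$, so there is a smallest $h$ with $\sigma_j\le\sigma_{k_h}$. If $h=1$, then $j<k_h$. If $h>1$, then $\sigma_j>\sigma_{k_{h-1}}$ and $C_j\le z_k<C_{k_{h-1}}$. So $j$ is inside $k_{h-1}$, and $j\le k_h$ by the choice of $k_h$. In both cases $r_j\le\sigma_j\le\sigma_{k_h}$, and hence $j\in G_k$.

For the second implication, let $j\in G_k$ and take the largest $h$ with $j\le k_h$. Then $r_j\le\sigma_{k_h}$, because the start times increase with $h$. Suppose $\sigma_j>\sigma_{k_h}$. Then $j<k_h$, and $j$ is inside $k_h$ by \eqref{eq:inside}. This gives $h<\ell$ and $j\le k_{h+1}$, contrary to the choice of $h$. Therefore $\sigma_j\le\sigma_{k_h}\le z_k$.

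List the tasks by non-decreasing $z_k$, breaking ties arbitrarily. Each task $k$ is running at time $z_k$, so the tasks of each processor appear in their order of execution, and the list is valid. For $j<k$, if $C_j\le z_k$ then $z_j<z_k$, so $j\in P_k$. If $j\in P_k$, then $\sigma_j\le z_j\le z_k$. Thus \eqref{eq:sandwich} also holds with $P_k$ in place of $G_k$. The two sets can differ only in tasks with $\sigma_j\le z_k<C_j$. These are running at time $z_k$, so there are at most $m$ of them, and $P_k\in\mF$. \qed
\end{proof}

\begin{theorem} \label{thm:sum}
For ordered costs, $Qm|r_j,p_j=p|\sum f_j(C_j)$ can be solved in $n^{\mO(m)}$ time. In particular, $Qm|r_j,p_j=p|\sum w_jC_j$ and $Qm|r_j,p_j=p|\sum T_j$ are polynomial for every fixed $m$.
\end{theorem}
\begin{proof}
Let $cost(j,i,t)=f_j(t+p_i)$ if $t\ge r_j$, and $+\infty$ otherwise. Let all rejection costs be $+\infty$. Apply Lemmas~\ref{lem:sum} and~\ref{lem:dp}. If the dynamic program finds no finite value, the optimum is infinite. \qed
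\end{proof}

\subsection{Dependence on the Number of Processors} \label{sec:lower}

The exponent in Theorems~\ref{thm:windows} and~\ref{thm:forkjoin} cannot be improved by more than a constant factor, assuming the Exponential Time Hypothesis (ETH). This is a short consequence of two known results.

Heeger and Molter \cite[Theorem 3 and its proof]{HeegerMolter} reduce Hitting Set with solution size $k$, in polynomial time, to the following question. Can equal tasks of length $p$ be scheduled within their windows on $k$ identical processors, if at most $K$ of them may be rejected? In their instances all numbers are polynomially bounded non-negative integers, and every window has length at least $p$. Under ETH, Hitting Set has no algorithm with running time $f(k)|I|^{o(k)}$, for input length $|I|$ and any computable $f$ \cite{Chen}.

\begin{proposition} \label{prop:lower}
Under ETH, neither $P|\forkjoin,c_{ij},p_j=p|\Cmax$ nor $Q|r_j,p_j=p|\Lmax$ can be solved in $f(m)|I|^{o(m)}$ time for a computable function $f$.
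\end{proposition}
\begin{proof}
Take an instance as above, and let $H$ be the smallest integer with $H>K$ and $Hp\ge\max_j d_j$. We give two polynomial reductions, each to $k+1$ processors.

The first makes explicit the link between fork-join graphs and late tasks that is noted in \cite{WS}. Use identical processors with $c_{ih}(\gamma)=\gamma$ for $i\ne h$. Give the source and the sink cost $p$, and ask for length $T=(H+2)p$. Task $j$ becomes a branch task with $\yi_j=r_j$ and $\yo_j=Hp-d_j$. Add $H-K\ge1$ branch tasks with $\yi=\yo=T+1$. These force themselves, the source and the sink onto one processor, which then has room for any $K$ further tasks and no more. On the other $k$ processors, task $j$ has the window $[p+r_j,p+d_j]$. So the two instances have the same answer.

For the second, add one processor with execution time $\delta=p/(K+2)$, and divide $[0,Hp]$ into $L=H(K+2)$ cells of length $\delta$. For each $h\in[L-K]$ add a task with window $[(h-1)\delta,(h+K)\delta]$. These windows are shorter than $p$, so the added tasks must use the new processor. It can then execute at most $K$ original tasks. Conversely, each original window contains at least $K+1$ cells, so any $K$ original tasks can be given distinct cells. The $h$-th unused cell has an index between $h$ and $h+K$, and can hold the $h$-th added task. Hence $\Lmax\le0$ is attainable exactly when the given instance has a positive answer. \qed
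\end{proof}

\section{Many Processors of Few Types} \label{sec:types}

Lemma~\ref{lem:order} depends only on the number of types. The number of processors enters the running time only through the number of states, which becomes small when start times are rounded. The approximation in \cite{WS} rounds them to multiples of the execution time, which fixes the slots and leaves a matching problem. On a finer grid the slots overlap and must be chosen, and Proposition~\ref{prop:permitted} makes this choice optimally.

\begin{theorem} \label{thm:additive}
Let $0<\epsilon\le1$, and consider any number of processors of $\kappa$ types. For a fork-join graph with equal branch tasks, a schedule of length at most $OPT+\epsilon p/s_{min}$ can be found in $n^{\mO(\kappa/\epsilon)}$ time. The same bounds hold for consistent tail problems with $\kappa$ types, where $p/s_{min}=\max_g p_g$. This includes $Q|r_j,p_j=p|\Lmax$ with $\kappa$ distinct speeds.
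\end{theorem}
\begin{proof}
By Proposition~\ref{prop:alloc}, it suffices to treat the tail problem. Let $E=\lceil1/\epsilon\rceil$, and call the multiples of $p_g/E$ the grid of type $g$. Let $\hat r_{gj}$ be $r_{gj}$ rounded up to this grid, and permit the start times
\[
\Theta_g=\{\,\hat r_{gj}+\ell p_g : j\in[n],\ 0\le\ell<n\,\}.
\]

Take an optimal schedule and round every start time up to the grid of its type. Rounding up is monotone and commutes with adding $p_g$, so the tasks on a processor still do not overlap. Each task is delayed by less than $p_g/E\le\epsilon p/s_{min}$ and starts no earlier than $\hat r_{gj}$. Now move all tasks as early as possible, subject to the times $\hat r_{gj}$ and the order on each processor. The resulting schedule uses permitted start times and has value at most $OPT+\epsilon p/s_{min}$.

A non-empty state of type $g$ is determined by its largest element $t$ and the multiplicities of the $E$ grid points in $(t-p_g,t]$. Hence
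\[
N\le\kappa n^2\quad\text{and}\quad Z\le\bigl(1+n^2(n+1)^E\bigr)^{\kappa}=n^{\mO(\kappa/\epsilon)} .
\]
Proposition~\ref{prop:permitted} finds the best schedule with permitted start times within the stated time. \qed
\end{proof}

For a system of arbitrarily many CPUs and accelerators, that is, for $\kappa=2$, the error $p/s_{min}$ of \cite{WS} can therefore be reduced to any fixed fraction of itself in polynomial time. The bound of \cite{WS} remains the one that applies when the number of speeds is unbounded.

\section{Conclusion}

On every fixed number of related processors, equal tasks with release times can be scheduled optimally in polynomial time for maximum lateness, weighted number of late tasks, total weighted completion time and total tardiness. The same holds for the length of a fork-join schedule with equal branch tasks, also on heterogeneous contention-free links with non-decreasing transfer times. All these results use one dynamic program, applied to a list order that differs from the order of time. We have not tried to minimise the constants in the exponents. It remains open whether the additive error $\epsilon p/s_{min}$ can be reached in polynomial time for an unbounded number of speeds, and whether Theorem~\ref{thm:sum} extends to consistent processor-dependent release times.

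\begin{thebibliography}{99}

\bibitem{Baptiste}
P.~Baptiste. Scheduling equal-length jobs on identical parallel machines. \emph{Discrete Applied Mathematics} 103, 21--32, 2000.

\bibitem{TenNotes}
P.~Baptiste, P.~Brucker, S.~Knust and V.~G. Timkovsky. Ten notes on equal-processing-time scheduling. \emph{4OR} 2, 111--127, 2004.

\bibitem{Bohmova}
K.~B\"ohmov\'a, Y.~Disser, M.~Mihal\'ak and P.~Widmayer. Interval selection with machine-dependent intervals. In \emph{WADS}, 2013.

\bibitem{Chen}
J.~Chen, X.~Huang, I.~A. Kanj and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences} 72, 1346--1367, 2006.

\bibitem{Dessouky}
M.~I. Dessouky, B.~J. Lageweg, J.~K. Lenstra and S.~L. van de Velde. Scheduling identical jobs on uniform parallel machines. \emph{Statistica Neerlandica} 44, 115--123, 1990.

\bibitem{Elffers}
J.~Elffers and M.~de Weerdt. Scheduling with two non-unit task lengths is NP-complete. arXiv:1412.3095, 2014.

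\bibitem{Glover}
F.~Glover. Maximum matching in a convex bipartite graph. \emph{Naval Research Logistics Quarterly} 14, 313--316, 1967.

\bibitem{Graham}
R.~L. Graham, E.~L. Lawler, J.~K. Lenstra and A.~H.~G. Rinnooy Kan. Optimization and approximation in deterministic sequencing and scheduling: a survey. \emph{Annals of Discrete Mathematics} 5, 287--326, 1979.

\bibitem{HeegerMolter}
K.~Heeger and H.~Molter. Minimizing the number of tardy jobs with uniform processing times on parallel machines. In \emph{STACS}, 2025. arXiv:2404.14208.

\bibitem{JSW}
K.~Jansen, O.~Sinnen and H.~Wang. An EPTAS for scheduling fork-join graphs with communication delay. \emph{Theoretical Computer Science} 861, 66--79, 2021.

\bibitem{KW}
S.~A. Kravchenko and F.~Werner. Parallel machine problems with equal processing times: a survey. \emph{Journal of Scheduling} 14, 435--444, 2011.

\bibitem{Simons}
B.~Simons. Multiprocessor scheduling of unit-time jobs with arbitrary release times and deadlines. \emph{SIAM Journal on Computing} 12, 294--299, 1983.

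\bibitem{SimonsWarmuth}
B.~Simons and M.~K. Warmuth. A fast algorithm for multiprocessor scheduling of unit-length jobs. \emph{SIAM Journal on Computing} 18, 690--710, 1989.

\bibitem{SotoTelha}
J.~A. Soto and C.~Telha. Jump number of two-directional orthogonal ray graphs. In \emph{IPCO}, 2011.

\bibitem{WS}
H.~Wang and O.~Sinnen. Scheduling fork-join task graphs to heterogeneous processors. arXiv:2305.17556, 2023.

\end{thebibliography}

\end{document}
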